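# Diverse Committees from Short Approval Ballots: Tight Query Bounds under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many approval queries are needed to elect $k$ out of $m$ candidates so that many voters are covered, when each sampled voter is asked about at most $t$ candidates. For $t>k$ and fixed $\epsilon$, Lindeboom, Brehm, Grossi and Murukannaiah give query bounds for a $(1-1/e-\epsilon)$-approximation: $O(mk\log m)$ without constraints, and $O(mk^3\log^3k\log m)$ under a matroid constraint. Their lower bound is $\Omega(m)$.

We close these gaps and drop the assumption $t>k$. Write $\mathrm{opt}$ for the largest fraction of voters that a feasible committee covers. For fixed $\epsilon$ and $m$ at least a constant multiple of $k$, the worst-case query complexity is
$$2^{\Theta(k/t)}\cdot\Theta(mk/\mathrm{opt})$$
once $t$ exceeds a constant multiple of $\sqrt k$. Below a smaller multiple of $\sqrt k$, no number of queries suffices. The upper bound holds for every matroid. The lower bound holds without constraints and for every constant approximation ratio. Up to a logarithmic factor, the same bounds apply when ballots are also inaccurate.

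## 1 Introduction

An online deliberation can produce thousands of statements, and each participant reads only a few. A platform that wants to summarize the discussion must therefore choose a small set of statements from sparse votes. One natural goal is that as many participants as possible agree with something in the summary. This is the approval-based Chamberlin–Courant problem [5], also known as Maximum Coverage.

Lindeboom et al. [13] study this problem when voters are sampled at random and shown a limited set of candidates. They also allow matroid constraints, which can express quotas. Their main result is that adaptive algorithms come arbitrarily close to the ratio $1-1/e$ with $\tilde\Theta(m)$ queries, where the committee size $k$ is treated as a constant.

The committee size matters in two ways that this bound hides. It enters their matroid bound cubically. It also determines the effort asked of a single participant, because their algorithms show each voter the whole tentative committee. We ask how the total number of queries really depends on $k$, and how short the individual ballots can be.

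## 2 Related work and contribution

**Diverse committees and coverage.** Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm for Maximum Coverage beats $1-1/e$ by a constant [8]. Non-oblivious local search attains this ratio over any matroid [9]. Karimi et al. [11] maximize stochastic coverage functions by gradient ascent on a concave relaxation, followed by rounding. Si Salem et al. [17] develop an online version of this approach.

**Incomplete or inaccurate information.** The sampling model is due to Halpern et al. [10], who study proportional representation. Their adaptive algorithms assume $t>k$. With exact population statistics, they also obtain justified representation for $t\ge 2k/3$.

The closest work to ours is [13]. For $t>k$, its Theorems 2 and 5 state the first two bounds in Table 1, with factors $\epsilon^{-2}$ and $\epsilon^{-3}$ respectively. Kehne [12] shows that $\Theta(k\epsilon^{-2}\log m)$ *complete* ballots are necessary and sufficient to maximize coverage up to an additive $\epsilon$. Neoh et al. [16] give a similar baseline. They also give an adaptive greedy algorithm with an instance-dependent bound, which is $\tilde O(mk^3/\epsilon^2)$ in the worst case.

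**Information from small sets.** Linial and Nisan [14] showed that intersections of about $\sqrt k$ sets are necessary and sufficient to estimate the size of a union of $k$ sets. Exponential trade-offs for related estimation problems appear in [4, 15]. These are results about estimation and testing, whereas we have to search among $m$ candidates. Downie et al. [7] prove inapproximability for general submodular functions whose values are known only on small sets.

**Our contribution.** *First*, we give an algorithm for arbitrary matroids that works down to $t=O(\sqrt k)$ (Theorem 1). In the range $t>k$ of [13], the $m$-dependent part of its cost is $O(mk\epsilon^{-2}\log(2/\delta)/\mathrm{opt})$, where $\delta$ is the failure probability. *Second*, we prove a lower bound against all adaptive algorithms (Theorem 2). For fixed $\epsilon$ and $\delta$, it matches up to a constant factor and the constant in the exponent. *Third*, we extend both bounds to ballots that are incomplete and inaccurate at once (Corollary 4), a case left open in [13].

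| | Constraint | Query size | Queries |
|---|---|---|---|
| [13], greedy | none | $t>k$ | $O(mk\log m)$ |
| [13], local search | matroid | $t>k$ | $O(mk^3\log^3k\log m)$ |
| [12, 16], complete ballots | none | $t=m$ | $O(mk\log m)$ |
| [13], lower bound | none | any | $\Omega(m)$ |
| **Theorem 1** | matroid | $t>k$ | $O(mk)$ |
| **Theorem 1** | matroid | $t\ge c_1\sqrt k$ | $2^{O(k/t)}\cdot O(mk)$ |
| **Theorem 2** | none | any | $2^{\Omega(k/t)}\cdot\Omega(mk)$ |
| **Theorem 2** | none | $t\le c_2\sqrt k$ | impossible |

*Table 1: Query bounds for fixed $\epsilon,\delta$ and $\mathrm{opt}=\Omega(1)$. Here $c_1,c_2$ are positive constants.*

The bounds in [13] are stated without the factor $1/\mathrm{opt}$. Section 4.2 shows that this factor is unavoidable when voters are sampled, so the table compares results at $\mathrm{opt}=\Omega(1)$.

## 3 Preliminaries

There are $n$ voters and a set $C$ of $m$ candidates. Each voter approves a subset of $C$, and $A$ denotes the approval set of a uniformly random voter. The feasible committees are the bases of a known matroid of rank $k$ on $C$. The *unconstrained* setting is the uniform matroid. We delete candidates that lie in no basis.

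**Definition 1.** The *Chamberlin–Courant score* of $W\subseteq C$ is $\mathrm{CC}(W)=\Pr[A\cap W\ne\emptyset]$. Its maximum over feasible committees is $\mathrm{opt}$, which we assume is positive. A feasible committee is *$\alpha$-approximate* if its score is at least $\alpha\cdot\mathrm{opt}$. A lottery over feasible committees is $\alpha$-approximate if its expected score is at least $\alpha\cdot\mathrm{opt}$.

Let $P$ be the convex hull of the indicator vectors of the bases. For $x\in P$, write $x(S)=\sum_{j\in S}x_j$, so that $x(C)=k$. We use the following result.

**Rounding theorem** (Chekuri, Vondrák and Zenklusen [6]). *Given $x\in P$, one can sample in polynomial time a basis $R(x)$ such that, for every $S\subseteq C$,*
$$\Pr[R(x)\cap S=\emptyset]\le\prod_{j\in S}(1-x_j)\le e^{-x(S)}.\tag{1}$$

## 4 Incomplete information

We use the access model of [10] and of the algorithms in [13]. In each *round*, the algorithm chooses a query set $Q\subseteq C$ with $|Q|\le t$, based on earlier rounds. It then sees $A\cap Q$ for an anonymous voter drawn uniformly with replacement. The round costs $|Q|$ queries.

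### 4.1 Upper bound for arbitrary matroid constraints

**Testing whether a voter is represented.** The algorithm maintains a fractional committee $x\in P$. It moves weight towards candidates approved by voters whom $x$ represents poorly. To do so, it need not estimate how well a voter is represented. A statistic whose mean satisfies two inequalities is enough.

**Definition 2.** For $\Lambda\ge1$, a *$(d,\Lambda)$-test* takes $x\in P$, picks at most $d$ candidates at random, and turns a voter's answers on them into a real number $Y$. For a fixed approval set $A$, put
$$a=x(A),\qquad r=\mathbb E[Y\mid A],\qquad f=\Pr[R(x)\cap A\neq\emptyset\mid A].$$
We require, for all $x$ and $A$:

- **(T1)** $|Y|\le\Lambda$ and $\mathbb E[Y^2\mid A]\le\Lambda r$. In particular, $r\ge0$.
- **(T2)** $ar\le f$ and $f+(1-a)r\ge1-1/e$.

**Example (the simple test).** Ask about $R(x)$. Let $Y=1$ if the voter approves none of its members, and $Y=0$ otherwise. By (1), $r=1-f\le e^{-a}$. Hence $(1+a)r\le1$ and $ar\le1/e$, which are the two parts of (T2). This is a $(k,1)$-test.

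Much shorter tests exist if $Y$ may be negative.

**Lemma 1.** *For every integer $g$ with $\sqrt k\le g\le k/100$, there is a $(9g,2^{O(k/g)})$-test.*

The lemma, proved in Appendix A, has no accuracy parameter: (T2) holds exactly.

**The query algorithm.** Algorithm 1 is mirror ascent with the square-root regularizer, which Audibert, Bubeck and Lugosi used to remove logarithmic factors from bandit bounds [1, 2]. Exploring in proportion to the square roots of the weights follows Avner et al. [3]. The associated Bregman divergence is
$$\Delta(z,x)=\sum_{j\in C}\Big(\frac{z_j}{\sqrt{x_j}}+\sqrt{x_j}-2\sqrt{z_j}\Big)\ge0 .$$

> **Algorithm 1.**
> **Input:** the matroid, $\epsilon,\delta\in(0,1)$, a $(d,\Lambda)$-test, and an integer $1\le s\le k$ with $d+s\le t$.
>
> Set $\eta=\epsilon/100$ and $K=\frac{2\Lambda mk}{s\eta^2}\big(2+\ln\frac3\delta\big)$. Let $x^1$ maximize $\sum_j\sqrt{x_j}$ over $P$. For $\tau=1,2,\dots$, with $x=x^\tau$:
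>
> 1. Put $\rho_j=\sqrt{x_j}+\sqrt{k/m}$. Draw a set $Z$ of at most $s$ candidates with $\Pr[j\in Z]=s\rho_j/(2\sqrt{mk})$.
> 2. Independently draw the candidates of the test at $x$. Ask one voter about these and about $Z$, obtaining $Y$ and $H=A\cap Z$.
> 3. Define $y$ by $y_j^{-1/2}=x_j^{-1/2}-\frac{\eta Y}{\Lambda\rho_j}\mathbf 1[j\in H]$. Let $x^{\tau+1}$ minimize $\Delta(\cdot,y)$ over $P$.
> 4. Ask another voter about a uniformly random $s$-subset of a fresh sample $R(x)$. Let $J_\tau$ indicate that this voter approves one of its members.
>
> Stop at the first $T$ with $J_1+\dots+J_T\ge3K$.
> **Output:** the lottery that picks $\tau\le T$ uniformly and returns $R(x^\tau)$.

**Theorem 1.** *Consider any matroid of rank $k$. Let $\epsilon,\delta\in(0,1)$ and $\ell=\lceil5\ln(16/\epsilon)\rceil$.*

*(a) Suppose $t>\min\{k,200\sqrt k\}$. For a suitable test and $s$, with probability at least $1-\delta$, Algorithm 1 returns a $(1-1/e-\epsilon)$-approximate lottery after at most*
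$$2^{O(\lceil k/t\rceil)}\cdot\frac{mk}{\epsilon^2\,\mathrm{opt}}\log\frac2\delta$$
*queries.*

*(b) Suppose $t>\min\{k,200\,\ell\sqrt k\}$. Then the same guarantee can be obtained for a single committee, using*
$$O\Big(\frac{Bk}{\epsilon^3\,\mathrm{opt}}\log^2\frac2{\epsilon\delta}\Big)$$
*further queries. Here $B=1$ if $t\ge k$, and $B=2^{O(\ell^2k/t)}$ otherwise.*

*All implied constants are absolute, and $\mathrm{opt}$ need not be known.*

In part (a), neither the threshold on $t$ nor the exponent depends on $\epsilon$. The extra cost in part (b) does not depend on $m$. Both parts cover every $t>k$.

The constants in Lemma 1 are large, so the result for short ballots is an asymptotic one. For $t\ge2k$, the simple test avoids these constants. We analyze the algorithm in exact arithmetic. Its only nontrivial computations are rounding and separable convex optimization over $P$, and the latter is solvable to any precision in polynomial time.

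### 4.2 Lower bound for the unconstrained setting

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$, let $m\ge256k/\alpha^2$, and let $v\in(0,\frac12]$ be rational. Suppose that on every unconstrained instance with $v\le\mathrm{opt}\le2v$, with probability at least $2/3$, an algorithm returns an $\alpha$-approximate committee or lottery within $N$ queries. Then*
$$N\ge c\alpha^2\cdot2^{c\alpha^2k/t}\cdot\frac{mk}{v}.$$
*If $t\le c\alpha\sqrt k$, no such algorithm exists, even with unlimited queries.*

The proof hides one good committee and adds a small group of voters who approve many candidates. This group makes the hidden members look like all other candidates, both individually and in their correlations with one another. Finding some members therefore does little to reveal the rest, which is why the factors $m$, $k$ and $2^{\Omega(k/t)}$ multiply.

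The side conditions of [13], at least $k$ nonempty ballots and an approval for every candidate, do not remove the factor $1/v$. To meet them, replicate the voters of our instances many times and add one voter who approves everybody. This changes scores and answer distributions by an arbitrarily small amount.

Together, the two theorems give the following.

**Corollary 3.** *Fix $\epsilon\in(0,1-1/e)$ and success probability $2/3$, and let $m/k$ be at least a sufficiently large constant. There are constants $c_1,c_2>0$ such that, on instances with $\mathrm{opt}\in[v,2v]$, the worst-case query complexity of finding a $(1-1/e-\epsilon)$-approximate committee is*

- *$\Theta(mk/v)$ if $t>k$;*
- *$2^{\Theta(k/t)}\cdot\Theta(mk/v)$ if $c_1\sqrt k\le t\le k$;*
- *infinite if $t\le c_2\sqrt k$.*

*This holds both in the unconstrained setting and in the worst case over matroids of rank $k$.*

In particular, $\mathrm{poly}(k)\cdot m/v$ queries suffice if and only if $t=\Omega(k/\log k)$.

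## 5 Inaccurate information

In the $p$-inaccurate model of [13], every answer is flipped independently with probability $p<\frac12$, and questions may be repeated. We combine this with the model of Section 4, so that each round involves at most $t$ distinct candidates.

**Corollary 4.** *Let $N$ be the total query bound in either part of Theorem 1. With $p$-inaccurate answers, the same approximation is obtained with probability at least $1-2\delta$ using $O\big(N\log(2N/\delta)/(1-2p)^2\big)$ queries. Theorem 2 remains valid.*

*Proof.* Replace the $i$-th query by the majority of $O(\log(2i/\delta)/(1-2p)^2)$ repetitions. By Hoeffding's inequality, this majority is wrong with probability at most $\delta/(2i^2)$. These probabilities sum to less than $\delta$. The lower bound carries over because inaccurate answers can be simulated from accurate ones. ∎

The number of voters thus enters only through $1/\mathrm{opt}$. This is consistent with the $\Omega(nm)$ bound of [13], whose hard instances have $\mathrm{opt}=O(1/n)$ for fixed $k$.

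## 6 Outlook

For fixed accuracy, matroid constraints do not change the form of the worst-case query complexity of electing a diverse committee. Ballot length does, with transitions at $k/\log k$ and at $\sqrt k$.

Three questions remain. *First*, we do not determine the constant in the exponent, and we do not claim that the dependence on $\epsilon$ or $\delta$ is optimal. *Second*, Theorem 2 bounds the achievable ratio by $O(t/\sqrt k)$, and it would be interesting to know whether this is attained for $2\le t\ll\sqrt k$. *Third*, Corollary 4 relies on repeating questions, which does not help if a voter's mistakes persist.

## A Proof of Lemma 1

Fix an integer $g$ with $\sqrt k\le g\le k/100$, so that $k\ge10^4$. Put $D=\lceil k/g\rceil$. Then $100\le D\le g$. Define
$$\phi(a)=\Big(1-\frac ak\Big)^g\prod_{i=1}^D\Big(1-\frac a{8i^2}\Big).$$
We use Euler's products
$$\prod_{i\ge1}\Big(1-\frac{z^2}{i^2}\Big)=\frac{\sin\pi z}{\pi z},\qquad\prod_{i\ge1}\Big(1+\frac{z^2}{i^2}\Big)=\frac{\sinh\pi z}{\pi z}.$$

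**Lemma 2.**

1. *There is a function $\psi$ of $g+D$ bits with $|\psi|\le e^{2D}$ and $\psi(0,\dots,0)=1$, whose mean on independent Bernoulli$(a/k)$ bits is $\phi(a)$.*
2. *We have $-(\ln\phi)'\ge1/5$ on $[0,8)$, and $-(\ln\phi)'\le0.246$ on $[0,1]$.*
3. *For $0<a\le k$, we have $|\phi(a)|\le a^{-1/2}$.*

*Proof.* (1) For bits $\xi_1,\dots,\xi_{g+D}$, the product
$$\prod_{i\le D}\Big(1-\frac{k\xi_i}{8i^2}\Big)\prod_{i>D}(1-\xi_i)$$
has mean $\phi(a)$. Let $\psi$ be its average over all permutations of the bits, and suppose that $h$ bits equal 1. If $h=0$ then $\psi=1$, and if $h>D$ then $\psi=0$.

Suppose $h\le D$. Under a random permutation, any $q$ given positions all hold a 1 with probability at most $(D/g)^q$. Bound the second product by 1, expand the first, and use $kD/g\le D^2$. This gives
$$|\psi|\le\prod_{i\le D}\Big(1+\frac{D^2}{8i^2}\Big)\le e^{\pi D/\sqrt8}\le e^{2D}.$$
The value of $\psi$ is easy to compute: it is the $h$-th elementary symmetric polynomial of the $D$ numbers $1-k/(8i^2)$, divided by $\binom{g+D}h$.

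(2) We have
$$-(\ln\phi)'(a)=\frac g{k-a}+\sum_{i\le D}\frac1{8i^2-a}.$$
On $[0,8)$ this is at least $\frac18\sum_{i\le100}i^{-2}>1/5$. On $[0,1]$ it is at most $0.0101+\pi^2/42<0.246$.

(3) Put $z=\sqrt{a/8}$ and $\Pi=\prod_{i\le D}(1-z^2/i^2)$. Note that $(1-a/k)^g\le e^{-a/D}=e^{-8z^2/D}$.

If $z\le D/2$, then $\prod_{i>D}(1-z^2/i^2)\ge e^{-2z^2/D}$. The sine product therefore gives $|\Pi|\le e^{2z^2/D}/(\pi z)$.

If $z>D/2$, the hyperbolic sine product gives $|\Pi|\le e^{\pi z}/(\pi z)\le e^{2\pi z^2/D}/(\pi z)$.

In both cases, $|\phi(a)|\le1/(\pi z)\le a^{-1/2}$. ∎

**The test.** Draw $g+4(g+D)\le9g$ candidates independently from the distribution $x/k$. A candidate drawn several times is queried once. Given $A$, the draws are approved independently, each with probability $a/k$.

Let $I$ indicate that none of the first $g$ draws is approved. Split the other draws into four blocks of size $g+D$, and let $\Psi$ be the product of the four values of $\psi$. With $b=g/k\le0.01$, set
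$$Y=\frac{I}{e(1-1/k)^g}\Big((1-b)\frac{\Psi}{\phi(1)^4}+b\Big).$$
Its conditional mean $r$ satisfies
$$e\,r=\iota\cdot\big((1-b)\omega+b\big),\qquad\text{where}\quad\iota=\Big(\frac{k-a}{k-1}\Big)^g,\quad\omega=\Big(\frac{\phi(a)}{\phi(1)}\Big)^4\ge0.$$

**Condition (T1).** We have $(1-1/k)^g\ge0.99$, and Lemma 2(2) gives $\phi(1)^4\ge1/e$. Hence $|Y|\le2e^{8D}I$. Also $r\ge(b/e)\,\mathbb E[I\mid A]$. So (T1) holds with $\Lambda=4e^{16D+1}/b=2^{O(k/g)}$.

**Condition (T2).** By (1), $f\ge1-e^{-a}$. It therefore suffices to prove
$$ar\le1-e^{-a}\qquad\text{and}\qquad(1-a)r\ge e^{-a}-e^{-1}.\tag{2}$$
Let $w=\int_0^1e^{z(1-a)}\,dz$, a continuous form of the non-oblivious weights of [9]. Since $(1-a)w=e^{1-a}-1$, the second inequality in (2) holds provided that $er\ge w$ for $a\le1$ and $er\le w$ for $a>1$.

*Case $a\le1$.* Put $y=1-a$. We have $\iota\ge1$ and $\omega\ge e^{0.8y}$, so
$$er\ge1+0.79y\ge1+(e-2)y\ge w.$$
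Also $er\le\iota\omega\le e^{(0.0101+0.984)y}\le e^y$. Hence $ar\le ae^{-a}\le1-e^{-a}$.

*Case $1<a<8$.* Put $y=a-1$. Now $\iota\le e^{-by}\le1$ and $\omega\le e^{-0.8y}$. Using Jensen's inequality for the first integral below,
$$er\le(1-b)e^{-0.8y}+be^{-by}\le\int_b^1e^{-zy}\,dz+\int_0^be^{-zy}\,dz=w.$$

*Case $a\ge8$.* Lemma 2(3) gives $\omega\le e/a^2$. Hence
$$a\cdot er\le\frac ea+ab\,e^{-b(a-1)}\le\frac e8+e^{b-1}<0.72<1-e^{1-a}=(a-1)w\le aw.$$

It remains to check the first inequality in (2) for $a>1$. There $r\le w/e\le1/e$, so
$$ar=r+(a-1)r\le2/e-e^{-a}\le1-e^{-a}.$$
This proves Lemma 1. ∎

## B Proof of Theorem 1

Let $F_\tau$ be the expected score of $R(x^\tau)$ given $x^\tau$. Note that $F_\tau\le\mathrm{opt}$.

**Lemma 3.** *For any $(d,\Lambda)$-test, with probability at least $1-\delta$, Algorithm 1 stops at a time $T$ satisfying*
$$\frac K{\mathrm{opt}}\le T\le\frac{19Kk}{s\cdot\mathrm{opt}}\qquad\text{and}\qquad\frac1T\sum_{\tau\le T}F_\tau\ge\Big(1-\frac1e-\frac\epsilon2\Big)\mathrm{opt}.$$

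*Proof.* Write $S=\sqrt{mk}$ and fix an optimal committee $O$. For the analysis, let the iterations continue forever.

*The steps are well defined.* Cauchy–Schwarz gives $\sum_j\sqrt{x_j}\le S$ on $P$. So the probabilities in step 1 sum to at most $s$. Each is at most 1, because $\rho_j\le2$ and $s\le S$. Systematic sampling realizes them with $|Z|\le s$.

The polytope $P$ contains a strictly positive vector, and the square root has infinite slope at 0. Hence all iterates are strictly positive. Finally, $|\eta Y/(\Lambda\rho_j)|\le\eta x_j^{-1/2}$, so $y$ is well defined.

*A deterministic inequality.* First-order optimality of $x^1$ gives $\sum_{j\in O}(x^1_j)^{-1/2}\le\sum_j(x_j^1)^{1/2}$. Therefore $\Delta(\mathbf 1_O,x^1)\le2S$.

Consider one iteration, with $x=x^\tau$ and $x'=x^{\tau+1}$. First-order optimality of $x'$ gives
$$\Delta(\mathbf 1_O,y)-\Delta(\mathbf 1_O,x')-\Delta(x',y)=\sum_j\big(\mathbf 1[j\in O]-x'_j\big)\big(y_j^{-1/2}-(x'_j)^{-1/2}\big)\ge0.$$
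In particular, $\Delta(\mathbf 1_O,x')\le\Delta(\mathbf 1_O,y)$. Put $\tilde Y=Y/\Lambda\in[-1,1]$ and
$$U=\frac1S\sum_{j\in H}\frac{x_j}{\rho_j},\qquad V=\frac1S\sum_{j\in H\cap O}\frac1{\rho_j},\qquad X_\tau=\tilde Y(V-U)-2\eta\tilde Y^2U.$$
Both $U$ and $V$ lie in $[0,1]$, since $\rho_j\ge\sqrt{x_j}$ and $\rho_j\ge\sqrt{k/m}$.

For $j\in H$ we have $\sqrt{y_j}=\sqrt{x_j}/(1-\zeta)$, where $\zeta=\eta\tilde Y\sqrt{x_j}/\rho_j$. Because $1/(1-\zeta)\le1+\zeta+2\zeta^2$ for $|\zeta|\le\frac12$,
$$\sqrt{y_j}-\sqrt{x_j}\le(\eta\tilde Y+2\eta^2\tilde Y^2)\,x_j/\rho_j.$$
Also $\sum_{j\in O}(y_j^{-1/2}-x_j^{-1/2})=-\eta\tilde YSV$. It follows that $\Delta(\mathbf 1_O,x')-\Delta(\mathbf 1_O,x)\le-\eta SX_\tau$. Summing over iterations,
$$\eta\sum_{\tau\le T'}X_\tau\le2\qquad\text{for every }T'.\tag{3}$$

*The drift.* Condition on the past and on the approval set $A$ of the voter in step 2. Put $u=|A\cap O|$ and $\theta=s/(2mk)$. Then $Y$ is independent of $(U,V)$, and
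$$\mathbb EU=\theta a,\qquad\mathbb EV=\theta u,\qquad\mathbb E\tilde Y=r/\Lambda,\qquad\mathbb E\tilde Y^2\le r/\Lambda.$$
Moreover $|X_\tau|\le2|\tilde Y|\max\{U,V\}$, so $X_\tau^2\le4\tilde Y^2(U+V)$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{-\eta X_\tau}\le1-\frac{\eta\theta}\Lambda\Big[(1-4\eta)\,r(u-a)-10\eta\,ra\Big].$$

By (T2) and $r\ge0$, we have $ra\le f$ and
$$r(u-a)\ge(1-1/e)\,\mathbf 1[u\ge1]-f.$$
Now average over $A$. The mean of $\mathbf 1[u\ge1]$ is $\mathrm{opt}$, and the mean of $f$ is $F_\tau\le\mathrm{opt}$. So the bracket has mean at least
$$G_\tau:=(1-1/e-10\eta)\,\mathrm{opt}-F_\tau.$$
Consequently $\exp\sum_{\tau\le T'}(\eta\theta G_\tau/\Lambda-\eta X_\tau)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $3/\delta$ with probability at most $\delta/3$. Outside this event, (3) yields
$$\sum_{\tau\le T'}F_\tau\ge(1-1/e-10\eta)\,T'\,\mathrm{opt}-\eta K\qquad\text{for every }T'.\tag{4}$$

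*The stopping time.* Let $\bar J_\tau$ be the mean of $J_\tau$ given the earlier iterations. Then $(s/k)F_\tau\le\bar J_\tau\le\mathrm{opt}$. The conditional means of $e^{J_\tau}$ and $e^{-J_\tau}$ are at most $e^{2\bar J_\tau}$ and $e^{-\bar J_\tau/2}$, respectively. Apply Ville's inequality twice more and use $K\ge\ln(3/\delta)$. With probability at least $1-2\delta/3$,
$$\frac12\sum_{\tau\le T'}\bar J_\tau-K\le\sum_{\tau\le T'}J_\tau\le2T'\,\mathrm{opt}+K\qquad\text{for every }T'.\tag{5}$$

Assume (4) and (5). If the algorithm has not stopped after $T'$ iterations, then (5) gives $\sum_{\tau\le T'}F_\tau\le8Kk/s$. By (4), $T'\,\mathrm{opt}/2\le9Kk/s$. This proves the upper bound on $T$.

At time $T$, (5) gives $T\cdot\mathrm{opt}\ge K$. By (4), the average of the $F_\tau$ is then at least $(1-1/e-11\eta)\,\mathrm{opt}$, and $11\eta\le\epsilon/2$. ∎

**Proof of Theorem 1(a).** An iteration costs at most $d+2s$ queries. By Lemma 3, the total is
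$$O\Big(\Lambda\cdot\frac ks\cdot\frac{d+s}s\cdot\frac{mk}{\epsilon^2\,\mathrm{opt}}\log\frac2\delta\Big).$$
Choose the parameters as follows.

- If $t\ge2k$, use the simple test with $s=k$.
- Otherwise, if $k<200^2$, the hypothesis says $t>k$. Use the simple test with $s=1$.
- In the remaining case, $\min\{t,k\}\ge200\sqrt k$. Use Lemma 1 with $g=s=\lfloor\min\{t,k\}/100\rfloor$.

In each case $d+s\le t$, and the product of the first three factors is $2^{O(\lceil k/t\rceil)}$. ∎

**Proof of Theorem 1(b).** Run part (a) with failure probability $\delta/2$, and assume the conclusion of Lemma 3. The known number $\hat v=K/T$ satisfies $\hat v\le\mathrm{opt}\le O(\lceil k/t\rceil)\,\hat v$.

Draw $M=\lceil4\epsilon^{-1}\ln(4/\delta)\rceil$ committees from the lottery. Scores lie in $[0,\mathrm{opt}]$, so each draw has probability at least $\epsilon/4$ of scoring at least the lottery's mean minus $\epsilon\,\mathrm{opt}/4$. With probability at least $1-\delta/4$, some draw is therefore $(1-1/e-3\epsilon/4)$-approximate. It now suffices to estimate all $M$ scores within $\epsilon\,\mathrm{opt}/8$ and return the committee with the largest estimate.

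Fix one of these committees, $W$. If $t\ge k$, ask a voter about all of $W$ and record whether the voter is covered. Put $B_0=1$ in this case.

If $t<k$, apply Lemma 2 with $g=\lfloor t/(100\ell)\rfloor$, which lies in $[\sqrt k,k/100]$. Ask a voter about $\ell$ blocks of $g+D$ independent uniform draws from $W$, at most $t$ candidates in total. Record 1 minus the product of the $\ell$ values of $\psi$. This record has three properties.

- Its absolute value is at most $B_0=1+e^{2D\ell}=2^{O(\ell^2k/t)}$.
- If $A\cap W=\emptyset$, it equals 0.
- If $a=|A\cap W|\ge1$, its mean is $1-\phi(a)^\ell$. Lemma 2 gives $|\phi(a)|\le e^{-1/5}$, so this mean is within $\epsilon/16$ of 1.

In both cases, the record has bias at most $\epsilon\,\mathrm{opt}/16$ and second moment at most $B_0^2\,\mathrm{opt}$. Average it over $O\big(B_0^2\log(2M/\delta)/(\epsilon^2\hat v)\big)$ voters per committee. By Bernstein's inequality, all sampling errors are at most $\epsilon\,\mathrm{opt}/16$ with probability at least $1-\delta/4$. Each voter answers at most $k$ queries, which gives the stated cost. ∎

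## C Proof of Theorem 2

Let $O$ be a set of $k$ candidates. For an integer $0\le y\le k/8$, define three distributions on approval sets.

- Under $\mathcal N_y$, every candidate is approved independently with probability $y/k$.
- Under $\mathcal K_y^i$, for $i\in\{0,1\}$, the candidates outside $O$ are approved as in $\mathcal N_y$. Independently, a uniformly random subset of $O$ of size $i+\mathrm{Bin}(2y,\frac12)$ is approved.

Let $\sigma_y=\mathcal K^1_y-\mathcal K^0_y$, a signed measure of total mass zero. The first lemma lets us add a large multiple of $\sigma_y$, of either sign, to $\mathcal N_y$.

**Lemma 4.** *There is an absolute integer constant $C_0$ such that $|\sigma_y|\le C_0\,y^{-1/2}\mathcal N_y$ pointwise, for all $1\le y\le k/8$.*

*Proof.* Let $\beta$, $\beta^+$ and $\nu$ be the mass functions of $\mathrm{Bin}(2y,\frac12)$, $\mathrm{Bin}(2y+1,\frac12)$ and $\mathrm{Bin}(k,y/k)$. Put $G=\beta^+/\nu$. At an approval set with $u$ members in $O$, the ratio $|\sigma_y|/\mathcal N_y$ equals
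$$\frac{|\beta(u-1)-\beta(u)|}{\nu(u)}=\frac{2\,|2u-2y-1|}{2y+1}\,G(u).\tag{6}$$
This is zero for $u>2y+1$. For $0\le u\le2y$,
$$\ln\frac{G(u+1)}{G(u)}=\ln\frac{(2y+1-u)(k-y)}{y(k-u)}.$$
At $u=y$, the right-hand side lies in $[0,1/y]$. Its derivative in $u$ is at most $-\frac1{3y}+\frac1{6y}=-\frac1{6y}$. Summing increments, for $-y\le j\le y+1$,
$$\ln G(y+j)\le\ln G(y)+\frac{|j|}y-\frac{|j|(|j|-1)}{12y}.$$
By Stirling's formula, $\beta^+(y)$ and $\nu(y)$ are both $\Theta(y^{-1/2})$. So $G(y+j)=O(e^{-j^2/(12y)})$, and (6) is
$$O\Big(\frac{|j|+1}y\,e^{-j^2/(12y)}\Big)=O(y^{-1/2}).\qquad∎$$

**Weights that cancel low moments.** Put
$$L=\lceil18C_0/\alpha\rceil^2,\qquad d=\min\Big\{t,\Big\lfloor\frac k{400Lt}\Big\rfloor\Big\}.$$
Let $y_0=0$, and let $y_i=L(2i-1)^2$ for $1\le i\le d$. Placing the nodes at squares follows Špalek's dual polynomial for OR [18]. Since $d^2\le k/(400L)$, every node is at most $4Ld^2\le k/8$.

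Let $\lambda_0=1$, and for $i\ge1$ let
$$\lambda_i=-\prod_{1\le j\le d,\ j\ne i}(1-y_i/y_j)^{-1}.$$
Lagrange interpolation at 0 gives
$$\sum_{i=0}^d\lambda_i\,q(y_i)=0\quad\text{for every polynomial $q$ of degree less than }d.\tag{7}$$
Extending the product to all $j\ge1$ with $j\neq i$ only increases $|\lambda_i|$. To evaluate the extended product, differentiate $\cos(\pi\sqrt z/2)=\prod_{j\ge1}\big(1-z/(2j-1)^2\big)$ at $z=(2i-1)^2$. This gives
$$|\lambda_i|\le\frac4{\pi(2i-1)}\le\frac2{2i-1}.$$
For $i\ge1$ set $\mu_i=C_0|\lambda_i|/\sqrt{y_i}$. Then $\mu:=\sum_{i\ge1}\mu_i\le3C_0/\sqrt L\le\alpha/6$.

**The instances.** Let $\sigma^O=\sum_{i=0}^d\lambda_i\sigma_{y_i}$ and
$$\mathcal D_O=(1-v\mu)\,\mathcal N_0+v\sum_{i=1}^d\mu_i\,\mathcal N_{y_i}+v\,\sigma^O.$$
Only the last term depends on $O$. This is a probability distribution, because it is the following mixture.

- With probability $v$, the voter approves one uniformly random member of $O$.
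- With probability $v\mu_i$, the approval set has law $\mathcal N_{y_i}+(\lambda_i/\mu_i)\sigma_{y_i}$, which is nonnegative by Lemma 4.
- Otherwise, the voter approves nobody.

All probabilities are rational, so a finite electorate realizes $\mathcal D_O$. Its size can be taken independent of $O$. For every committee $W$,
$$v\,|W\cap O|/k\le\mathrm{CC}(W)\le v\,|W\cap O|/k+\alpha v/6.\tag{8}$$
In particular, $v\le\mathrm{opt}\le2v$.

**Lemma 5.** *Let $|Q|\le t$. If $d=t$, then the law of $A\cap Q$ under $\mathcal D_O$ does not depend on $O$. In general, for every $j\in Q$,*
$$\sum_{S:\ j\in S\subseteq Q}\big|\sigma^O(A\cap Q=S)\big|\le\frac{2^{1-d}}k.$$

*Proof.* Let $T$ be a set of candidates and $h=|T\cap O|$. If $h=0$, then $\sigma_y(T\subseteq A)=0$. Otherwise, Pascal's rule and the factorial moments of the binomial distribution give
$$\sigma_y(T\subseteq A)=\Big(\frac yk\Big)^{|T|-h}\,\frac{2^{1-h}\binom{2y}{h-1}}{\binom kh}\ \le\ \frac{|T|}k\Big(\frac{2y}k\Big)^{|T|-1},$$
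with the convention $0^0=1$. The inequality uses $\binom kh=\frac kh\binom{k-1}{h-1}$.

The middle expression is a polynomial in $y$ of degree $|T|-1$. By (7), $\sigma^O(T\subseteq A)=0$ whenever $|T|\le d$. Inclusion–exclusion gives
$$\sigma^O(A\cap Q=S)=\sum_{S\subseteq T\subseteq Q}(-1)^{|T|-|S|}\,\sigma^O(T\subseteq A),$$
which proves the first claim.

For the second claim, each $T\ni j$ has $2^{|T|-1}$ subsets containing $j$, and $\sum_i|\lambda_i|\le1+2d$. Writing $q=|T|-1$, the sum in the lemma is at most
$$\frac{1+2d}k\sum_{q=d}^{t-1}\binom{t-1}q(q+1)\Big(\frac{4y_d}k\Big)^q.$$
If $d=0$, this equals $1/k$. If $d\ge1$, use $\binom{t-1}q\le(et/d)^q$, $q+1\le2^q$ and $y_d\le4Ld^2$. The $q$-th term is then at most $(32eLdt/k)^q\le4^{-q}$. So the total is at most $\frac43(1+2d)4^{-d}/k\le2^{1-d}/k$. ∎

**Proof of Theorem 2.** Fix disjoint groups $C_1,\dots,C_k$ of $M=\lfloor m/k\rfloor\ge128/\alpha^2$ candidates each. Choose $o_i\in C_i$ independently and uniformly, and let $O=\{o_1,\dots,o_k\}$.

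Run the algorithm on $\mathcal D_O$. If it would exceed $N$ queries, stop it and return an arbitrary committee. If it returns a lottery, sample from that lottery. The resulting committee $W$ has expected score at least $2\alpha v/3$, so (8) gives
$$\mathbb E\,|W\cap O|\ge\alpha k/2.\tag{9}$$

*Very short ballots.* Suppose $t\le\sqrt{k/(400L)}$. Then $d=t$, and by Lemma 5 the output is independent of $O$, however many queries are made. Hence $\mathbb E|W\cap O|\le k/M$, which contradicts (9). Since $L=\Theta(\alpha^{-2})$, this proves the impossibility claim.

*Longer ballots.* Otherwise, $d=\lfloor k/(400Lt)\rfloor$. Put $\Gamma=16/\alpha$. Let $E_i$ be the event that

- $o_i\in W$,
- $|W\cap C_i|\le\Gamma$, and
- at most $\Gamma N/k$ queries concern candidates in $C_i$.

In any run, at most $2k/\Gamma=\alpha k/8$ groups violate one of the last two conditions. By (9), some index $i$ has $\Pr[E_i]\ge3\alpha/8$. Fix this $i$, and halt the algorithm before any round that would violate the third condition. Counting a halted run as a failure of $E_i$ leaves $\Pr[E_i]$ unchanged.

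We compare with an experiment in which $C_i$ contains no hidden member. Add a candidate $*$ that the algorithm can neither query nor elect. Define all distributions on $C\cup\{*\}$, which does not change the law of $A\cap C$ under $\mathcal D_O$. Let $O'=(O\setminus\{o_i\})\cup\{*\}$.

If $o_i\notin Q$, then by symmetry $A\cap Q$ has the same law under $\mathcal D_O$ and $\mathcal D_{O'}$. If $o_i\in Q$, the two laws have the same marginal on $Q\setminus\{o_i\}$. Their total variation distance is therefore
$$\sum_{S:\ o_i\in S\subseteq Q}v\,\big|(\sigma^O-\sigma^{O'})(A\cap Q=S)\big|\le\frac{4v\,2^{-d}}k,$$
by Lemma 5.

Under $\mathcal D_{O'}$, the run is independent of $o_i$. In that experiment, $E_i$ has probability at most $\Gamma/M$, and the expected number of rounds that query $o_i$ is at most $\Gamma N/(kM)$. Couple the two runs optimally, round by round, until they first differ. This yields
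$$\frac{3\alpha}8\le\frac\Gamma M+\frac{\Gamma N}{kM}\cdot\frac{4v\,2^{-d}}k.$$
Since $\Gamma/M\le\alpha/8$ and $kM\ge m/2$, we conclude that
$$N\ge\frac{\alpha^2}{512}\cdot2^d\cdot\frac{mk}v.$$
Finally, $d\ge k/(400Lt)-1$ and $L=\Theta(\alpha^{-2})$, which gives the stated bound. ∎
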